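# The price of a finite delay in minimax deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a convolution equation observed in Gaussian white noise, with a solution belonging to an ellipsoid, on a time interval whose length tends to infinity. The known minimax filter is band-limited and therefore uses the whole future of the observations. We ask by how much the minimax risk increases if the estimate at time $t$ must be ready at time $t+L$. Under a mild smoothness assumption the increase is, as $L\to\infty$, between one and two times the corresponding increase for Wiener filtering with the least favourable spectrum, and the constant two is best possible. For piecewise smooth transfer functions with simple band edges we find the exact asymptotics, which are of order $L^{-3}$. If there are no corners inside the band, the ratio of the two increases tends to $\ln 4$.

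## 1. Introduction

Suppose that we observe the process

$$y(t)=(a*x)(t)+\varepsilon\xi(t),\qquad t\in\mathbb R,$$

where $\xi$ is standard Gaussian white noise and $\varepsilon>0$ is fixed. We wish to estimate $u=h*x$. The real kernels $a$ and $h$ are known and may be generalized functions. The unknown signal lies in the set

$$Q_T=\{x=b*z:\ \|z\|^2\le 2P_0T,\ \operatorname{supp}z\subset[-T,T]\},$$

where $b$ is a known real kernel and $\|\cdot\|$ is the norm of $L_2(\mathbb R)$. An estimator $u^*$ is judged by

$$\rho_T(u^*)=\sup_{x\in Q_T}\frac1{2T}\int_{-T}^T\mathbf E_x\,(u^*(t)-u(t))^2\,dt .$$

Continuing the work of Pinsker [2] and Golubev [3], Ermakov [1] found the limit $\Psi$ of the minimax risk as $T\to\infty$ and a linear filter attaining it. Among the merits of this filter he lists the compact support of its transfer function. This property has a drawback. The kernel of the filter is an entire function and cannot vanish on a half-line, so the filter cannot be run with any finite delay.

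We say that $u^*$ has *delay* $L\ge0$ if, for every $t$, the value $u^*(t)$ is determined by the observations on $(-\infty,t+L]$. Let $\Omega_L$ be the class of all such estimators, including nonlinear and time-varying ones, and put

$$\Psi_L=\lim_{T\to\infty}\ \inf_{u^*\in\Omega_L}\rho_T(u^*).$$

Our question is how large $\Psi_L-\Psi$ is for large $L$.

There is a natural quantity to compare it with. The filter of [1] is the Wiener filter for a least favourable spectral density. Let $D_L$ be the amount by which the Bayes risk for this fixed density increases when the delay is limited to $L$. Under the assumptions of section 2 we prove that

$$D_L\le\Psi_L-\Psi\le(2+o(1))D_L .$$

For smooth problems with simple band edges we prove that

$$\Psi_L-\Psi\sim(\ln4)\,D_L\sim\mathrm{const}\cdot L^{-3},$$

with an explicit constant. In this case the two obvious constructions, truncation of the minimax kernel and the Wiener filter with delay $L$, lose at least $\mathrm{const}\cdot L^{-1}$.

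Minimax estimation with a causality restriction has been studied before. Golubev and Pinsker [4, 5] treated extrapolation of functions, and filtering of sequences, over classes of this type. Vastola and Poor [6] reduced robust causal estimation, including fixed-lag smoothing, to finding least favourable spectra. Kargin *et al* [7] characterized causal minimax filters for Wasserstein balls and gave algorithms for them. Our theorem 1, which identifies $\Psi_L$ with the value of an extremal problem, belongs to this circle of results and is included as a starting point.

The dependence on the delay has been studied for a fixed Gaussian signal [8], which is the setting of $D_L$, and for $H^\infty$ smoothing, where a finite delay may already give the best possible performance [9]. We know of no earlier asymptotics for $\Psi_L-\Psi$.

The proofs run as follows. The maximal risk of a filter contains the uniform norm of its bias symbol. We therefore remove the anticipating part of the filter by changing only the *phase* of this symbol. This doubles the energy of the correction and gives the factor 2. Near an edge of the pass band it pays to change the modulus as well. After rescaling, the best change solves an obstacle problem without parameters, whose value we compute exactly. The dual solution of that problem gives a perturbation of the least favourable spectrum and a matching lower bound.

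## 2. Main results

Capital letters denote Fourier transforms, $Z(\omega)=\int e^{2\pi i\omega t}z(t)\,dt$. Integrals without limits are over $\mathbb R$, and $s_\pm=\max\{\pm s,0\}$. We always assume the following.

(i) The functions $AB$ and $HB$ are continuous and bounded, and $AB$ has no zeros. The function $HB$ belongs to $L_2$, is not identically zero, and tends to zero at infinity.

Put $M=|HB|$ and $G=H/A$. Let $\mu>0$ be the unique number for which the function $S_*$ below has integral $P_0$:

$$\ell=(M/\mu-1)_+,\qquad S_*=\varepsilon^2|AB|^{-2}\ell,\qquad w=\varepsilon^2(1+\ell).$$

Here $S_*$ is the least favourable spectral density of $z$, and $w$ is the corresponding spectral density of $y$. The minimax filter and the minimax risk of [1] are

$$K_*=G\,(1-\mu/M)_+,\qquad \Psi=\varepsilon^2\int|G|^2(1-\mu/M)_+\,d\omega .$$

We call $E=\{M>\mu\}$ the pass band, and the points where $M=\mu$ its edges.

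Let $\mathcal K_L$ be the space of Fourier transforms of complex functions $k\in L_2$ vanishing on $(-\infty,-L)$. For $K\in L_2$ and $S\ge0$ put

$$\Gamma_K=HB-ABK,\qquad J(K)=\varepsilon^2\|K\|^2+P_0\|\Gamma_K\|_\infty^2,\qquad \Phi(K,S)=\int\big(\varepsilon^2|K|^2+S|\Gamma_K|^2\big)\,d\omega .$$

*Theorem 1.* Assume (i). Then $\rho_T(k*y)\to J(K)$ as $T\to\infty$ for every real $k\in L_2$ with $J(K)<\infty$. For every $L\ge0$ the functional $J$ has a unique minimizer $K_L$ in $\mathcal K_L$, and its kernel is real. The limit $\Psi_L$ exists and equals $J(K_L)$.

The Bayes price of the delay is

$$D_L=\min_{K\in\mathcal K_L}\Phi(K,S_*)-\Psi .$$

The minimizer here is the Wiener filter with delay $L$ for the density $S_*$. Write $W_2^\gamma$ for the Sobolev spaces, and introduce the next assumption.

(ii) The functions $G$ and $M$ belong to $W_2^1$ in a neighbourhood of $\{M\ge\mu\}$.

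*Theorem 2.* Assume (i) and (ii). Then $0<D_L\le\Psi_L-\Psi$ for all $L\ge0$, and

$$\limsup_{L\to\infty}\frac{\Psi_L-\Psi}{D_L}\le2 .$$

For exact asymptotics we need one more assumption.

(iii) At every edge the derivative $M'$ exists and is nonzero. For some $\gamma>3/2$ the set $\{M\ge\mu\}$ can be cut into finitely many intervals, on each of which $G$ and $M$ belong to $W_2^\gamma$.

Under (iii) there are finitely many edges. Let $\omega_j$ run over the edges and over the cut points inside $E$, which we call inner points. Put

$$\Delta_j=K_*'(\omega_j+0)-K_*'(\omega_j-0),\qquad d_j=w(\omega_j)|\Delta_j|^2,$$

$$\Sigma_e=\sum_{\text{edges}}d_j=\frac{\varepsilon^2}{\mu^2}\sum_{\text{edges}}|G(\omega_j)M'(\omega_j)|^2>0,\qquad \Sigma_c=\sum_{\text{inner points}}d_j .$$

*Theorem 3.* Assume (i)–(iii). Then

$$\lim_{L\to\infty}L^3(\Psi_L-\Psi)=\frac{\Sigma_e\ln2+\Sigma_c}{24\pi^4},\qquad \lim_{L\to\infty}L^3D_L=\frac{\Sigma_e+\Sigma_c}{48\pi^4}.$$

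In particular, if $G$ and $M$ are continuously differentiable in $E$, then $(\Psi_L-\Psi)/D_L\to\ln4$.

*Theorem 4.* Assume (i)–(iii). Let $\widetilde K_L$ be either the filter whose kernel is $k_*$ restricted to $[-L,\infty)$, or the Wiener filter with delay $L$ for $S_*$. Then

$$\liminf_{L\to\infty}L\,\big(J(\widetilde K_L)-\Psi\big)>0 .$$

*Remark.* Let the noise have a rational spectral density without real zeros or poles, and let $N$ be its minimum-phase factor. Both $N$ and $1/N$ are causal, so whitening does not change the classes $\Omega_L$. The theorems then apply with $A/N$ in place of $A$, provided that their assumptions hold after this replacement.

In the following examples $B=(1+|\omega|^{2\beta})^{-1/2}$. In the first two, $A$ is bounded, twice continuously differentiable and has no zeros.

*Example 1.* Let $H=1$ and $\beta>1/2$. Then $E=(-\omega_0,\omega_0)$ and

$$\Psi_L-\Psi\sim\frac{\ln2}{12\pi^4}\,\frac{\varepsilon^2\beta^2\omega_0^{4\beta-2}}{|A(\omega_0)|^2(1+\omega_0^{2\beta})^2}\,L^{-3}.$$

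*Example 2.* Let $u=x'$ and $\beta>3/2$. There are four edges $\pm\omega_1,\pm\omega_2$, and

$$\Psi_L-\Psi\sim\frac{\varepsilon^2\ln2}{3\pi^2}\sum_{j=1}^2|A(\omega_j)|^{-2}\Big(1-\frac{\beta\omega_j^{2\beta}}{1+\omega_j^{2\beta}}\Big)^2L^{-3}.$$

*Example 3.* In example 1 replace $A$ by $Ae^{ic\chi}$, where $\chi\not\equiv0$ is real, odd, continuous, piecewise linear and supported in $E$. This does not change $\mu$, $\Psi$ or $\Sigma_e$, while $\Sigma_c$ is a positive multiple of $c^2$. The limit of $(\Psi_L-\Psi)/D_L$ tends to 2 as $c\to\infty$. Hence the constant in theorem 2 cannot be lowered.

## 3. Proof of theorems

*Proof of theorem 1.* The variance of $(k*y)(t)$ is $\varepsilon^2\|K\|^2$. Its bias is obtained from $z$ by the convolution operator with symbol $-\Gamma_K$. The norms of the compressions of this operator to $[-T,T]$ increase to $\|\Gamma_K\|_\infty$. This proves the first assertion.

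The functional $J$ is coercive, weakly lower semicontinuous, and strictly convex where finite. It is also invariant under $k\mapsto\bar k$. So its minimizer $K_L$ exists, is unique and has a real kernel. It remains to bound the risk of an arbitrary estimator from below.

Let $\mathcal S$ be the set of bounded even functions $S\ge0$ with $\int S<P_0$. For real $k$ we have $\sup_{S\in\mathcal S}\Phi(K,S)=J(K)$. The functional $\Phi$ is affine in $S$, and convex and weakly lower semicontinuous in $K$. In minimizing it we may restrict ourselves to real kernels in the weakly compact ball $\varepsilon^2\|K\|^2\le J(0)$. Fan's minimax theorem [10] therefore gives

$$J(K_L)=\sup_{S\in\mathcal S}\ \min_{K\in\mathcal K_L}\Phi(K,S).\tag{3.1}$$

Fix $S\in\mathcal S$. Let $z$ be the restriction to $[-T,T]$ of a centred stationary Gaussian process with spectral density $S$, independent of $\xi$. Then $\|z\|^2$ has mean $2T\int S$ and variance at most $4T\int S^2$. Hence $\delta_T=\mathbf P(\|z\|^2>2P_0T)\to0$.

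Given the observations up to time $t+L$, the variable $u(t)$ is Gaussian with the nonrandom variance

$$\sigma_T^2(t)=\inf_{K\in\mathcal K_L}\big\{\varepsilon^2\|K\|^2+\|S^{1/2}P_{T,t}\Gamma_K\|^2\big\}.$$

Here $P_{T,t}$ restricts the inverse Fourier transform to $[t-T,t+T]$. Along any sequence with $T-|t|\to\infty$ these projections tend strongly to the identity. Approximate minimizers are bounded in $L_2$, so they have a weak limit point $K\in\mathcal K_L$. Along the corresponding subsequence the functions $S^{1/2}P_{T,t}\Gamma$ converge weakly to $S^{1/2}\Gamma_K$. By lower semicontinuity of the norm,

$$\liminf_{T-|t|\to\infty}\sigma_T^2(t)\ge\min_{K\in\mathcal K_L}\Phi(K,S).\tag{3.2}$$

Let $\zeta$ be standard normal and $C>0$. The function $c\mapsto\mathbf E\min\{(\zeta-c)^2,C\}$ is smallest at $c=0$. So for any $u^*\in\Omega_L$,

$$\mathbf E\big[(u^*(t)-u(t))^2;\ \|z\|^2\le2P_0T\big]\ge\sigma_T^2(t)\big(\mathbf E\min\{\zeta^2,C\}-C\delta_T\big).$$

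The average of the left side over $t\in[-T,T]$ is at most $\rho_T(u^*)$. Let $T\to\infty$, then $C\to\infty$, and use (3.2) and (3.1). □

The remaining theorems rest on three lemmas. We first introduce some notation.

We have $|\Gamma_{K_*}|=\min(M,\mu)$ and $J(K_*)=\Phi(K_*,S_*)=\Psi$. Completing the square gives $\Phi(K,S_*)=\Psi+\int w|K-K_*|^2$. Since $\int S_*=P_0$, it follows that for $m=\|\Gamma_K\|_\infty<\infty$

$$J(K)-\Psi=\int w|K-K_*|^2\,d\omega+\int S_*\,(m^2-|\Gamma_K|^2)\,d\omega.\tag{3.3}$$

Let $\mathcal A$ be the Wiener algebra of functions $c+Z$, $z\in L_1$, with norm $|c|+\|z\|_1$. It contains $W_2^1(\mathbb R)$, and $\|FZ\|\le\|F\|_{\mathcal A}\|Z\|$ for $Z\in L_2$. Let $\Pi_L$ be the operator that annihilates constants and restricts the inverse Fourier transform to $(-\infty,-L)$. It has norm one in $\mathcal A$ and in $L_2$, and its kernel in $L_2$ is $\mathcal K_L$. Also $\|\Pi_LF\|_{\mathcal A}\to0$ for each $F\in\mathcal A$.

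By (ii), $\ln(1+\ell)\in W_2^1(\mathbb R)$. Write it as $\Lambda+\bar\Lambda$, where $\Lambda=(I-\Pi_0)\ln(1+\ell)$, and put $\phi=\varepsilon e^\Lambda$. Then $|\phi|^2=w$ and $\phi^{\pm1}\in\mathcal A$, and multiplication by $\phi$ maps $\mathcal K_L$ onto itself. Hence

$$D_L=\|\Pi_L(\phi K_*)\|^2,\tag{3.4}$$

and the Wiener filter with delay $L$ is $K_*-\phi^{-1}\Pi_L(\phi K_*)$.

Choose a finite union $O$ of compact intervals that contains $\{M\ge\mu\}$ in its interior, and on which $M>0$ and $G,M\in W_2^1$. Note that $\sup_{\omega\notin O}M<\mu$. On $O$ define

$$U=G-K_*=G\min(1,\mu/M).$$

Extend $U$ to a complex function in $1+W_2^1(\mathbb R)$ without zeros, and put $V=\phi U$. Then $U^{\pm1},V^{\pm1}\in\mathcal A$. With $\kappa=\min(1,M^2/\mu^2)$ we have

$$K_*=U\ell,\qquad \mu^2S_*=\frac{|V|^2\ell}{1+\ell},\qquad |ABU|^2=\mu^2\kappa\ \text{ on }O.\tag{3.5}$$

*Lemma 1.* Assume (i) and (ii). Let $p_L\in W_2^1(\mathbb R)$ be real functions vanishing outside $O$, with $p_L\ge-(\mu/M-1)_+$ on $O$ and $\|p_L\|_{\mathcal A}\to0$. Then

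$$\Psi_L-\Psi\le\|Vp_L\|^2+2\mu^2\int S_*p_L\,d\omega+(2+o(1))\,\|\Pi_L(V(\ell+p_L))\|^2 .$$

*Lemma 2.* Assume (i) and (ii). Let $n_L$ be real functions vanishing outside $O$, with $n_L\ge-\ell/(1+\ell)$, $\|n_L\|_\infty\to0$ and $\int|n_L|=o(D_L^{1/2})$. Then

$$\Psi_L-\Psi\ge\|\Pi_L(V(\ell+\kappa n_L))\|^2-\|V\kappa n_L\|^2-\int(1-\kappa)n_L|V|^2\,d\omega-o(D_L).$$

The third lemma concerns functions of a rescaled frequency $\theta$. For these we use the transform $\hat g(t)=\int e^{-it\theta}g(\theta)\,d\theta$. Let $\Pi$ and $\Pi^-$ be multiplication of $\hat g$ by the indicators of $\{|t|>1\}$ and $\{t<-1\}$. Put

$$q(\theta)=-\frac1\pi\int_1^\infty\frac{\cos t\theta}{t^2}\,dt,\qquad q^-=\Pi^-q .$$

Thus $\hat q=-t^{-2}$ for $|t|>1$, so that $q$ is the high-frequency part of $\theta_+$. We have $\|q\|^2=2\|q^-\|^2=1/(3\pi)$. For real $p,n\in L_2$ with $p\ge-\theta_-$ and $n\ge-\theta_+$ define

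$$F(p)=\|p\|^2+2\int\theta_+p\,d\theta+\|q+\Pi p\|^2,\qquad F^*(n)=\tfrac12\|q+\Pi n\|^2-\|n\|^2-2\int\theta_-n\,d\theta .$$

*Lemma 3.* There are locally Lipschitz real functions $p,n\in L_2$ with $p\ge-\theta_-$ and $n\ge-\theta_+$ such that

$$F(p)=F^*(n)=\frac{\ln2}{3\pi}.$$

*Proof of theorem 2.* The inequality $D_L\le\Psi_L-\Psi$ follows from (3.3). The function $\phi K_*$ is nonzero and has compact support. Its inverse transform is therefore entire and does not vanish on a half-line, so $D_L>0$ by (3.4). The upper bound is lemma 1 with $p_L=0$. □

*Proof of theorem 3.* Put $\lambda=2\pi L$ and

$$(T_jg)(\omega)=\lambda^{-1}g(\lambda(\omega-\omega_j)).$$

Then $\Pi_LT_j=T_j\Pi^-$. Write $\simeq$ for equality up to a term of $L_2$-norm $o(L^{-3/2})$. If $g,g_j\in L_2$ and $Y$ is bounded and continuous, a change of variables and dominated convergence give

$$YT_jg\simeq Y(\omega_j)T_jg,\qquad \Big\|\sum_jT_jg_j\Big\|^2=\lambda^{-3}\Big(\sum_j\|g_j\|^2+o(1)\Big).\tag{3.6}$$

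We may assume $\gamma<2$. Take $\chi\in C_0^\infty$ equal to one near zero. The function

$$K_*-\sum_j\Delta_j(\omega-\omega_j)_+\,\chi(\omega-\omega_j)$$

has compact support, is continuously differentiable and is piecewise in $W_2^\gamma$. Hence it belongs to $W_2^\gamma(\mathbb R)$, and its image under $\Pi_L$ has norm $O(L^{-\gamma})$. The second derivative of $\omega_+\chi(\omega)$ is a delta function plus a function in $C_0^\infty$. Consequently

$$\Pi_LK_*\simeq\sum_j\Delta_jT_jq^- .\tag{3.7}$$

Put $c_j=\Delta_j/U(\omega_j)$, so that $|V(\omega_j)c_j|^2=d_j$. Since $\Pi_L(\phi K_*)=\Pi_L(\phi\,\Pi_LK_*)$ and $\phi K_*=V\ell$, relations (3.6) and (3.7) yield, for any fixed $g_j\in L_2$,

$$\Pi_L\Big(V\Big(\ell+\sum_jT_jg_j\Big)\Big)\simeq\sum_jV(\omega_j)\,T_j(c_jq^-+\Pi^-g_j).\tag{3.8}$$

Taking $g_j=0$ we get $\lambda^3D_L\to(\Sigma_e+\Sigma_c)/(6\pi)$, which is the assertion about $D_L$.

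At an edge $c_j=|M'(\omega_j)|/\mu$. With $s_j=\operatorname{sign}M'(\omega_j)$ we have, uniformly for bounded $\theta$,

$$M(\omega_j+\theta/\lambda)/\mu-1=\lambda^{-1}c_js_j\theta\,(1+o(1)).\tag{3.9}$$

Take $p$ and $n$ from lemma 3. Multiply them by a smooth compactly supported function with values in $[0,1)$ that is close to one on a long interval. By dominated convergence this changes $F(p)$ and $F^*(n)$ as little as we please. The new functions, still denoted by $p$ and $n$, are Lipschitz and compactly supported. For some $\alpha<1$ they satisfy $p\ge-\alpha\theta_-$ and $n\ge-\alpha\theta_+$.

For the upper bound put $p_L=\sum T_jg_j$, where $g_j(\theta)=c_jp(s_j\theta)$ at the edges and $g_j=0$ at the inner points. Then $\|p_L\|_{\mathcal A}=O(L^{-1})$. By (3.9) the other conditions of lemma 1 hold for large $L$. Since $q$ is even and $p$ is real,

$$2\|q^-+\Pi^-(p(s_j\,\cdot))\|^2=\|q+\Pi p\|^2 .$$

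Lemma 1, together with (3.5), (3.6), (3.8) and (3.9), now gives

$$\limsup\lambda^3(\Psi_L-\Psi)\le\Sigma_eF(p)+\frac{\Sigma_c}{3\pi}.\tag{3.10}$$

For the lower bound put $n_L=\sum T_jg_j$, where $g_j(\theta)=c_jn(s_j\theta)$ at the edges. At the inner points let $g_j$ be arbitrary bounded real functions with compact support. Then $\|n_L\|_\infty=O(L^{-1})$ and $\int|n_L|=O(L^{-2})=o(D_L^{1/2})$. The inequality $n_L\ge-\ell/(1+\ell)$ holds for large $L$: near the edges by (3.9), and near the inner points because $\ell>0$ there.

Moreover $\kappa=1$ near the inner points, while near an edge

$$1-\kappa(\omega_j+\theta/\lambda)=2\lambda^{-1}c_j(s_j\theta)_-\,(1+o(1)).$$

In particular $\kappa n_L\simeq n_L$. Lemma 2, (3.6) and (3.8) give

$$\liminf\lambda^3(\Psi_L-\Psi)\ge\Sigma_eF^*(n)+\sum_{\text{inner}}|V(\omega_j)|^2\big(\|c_jq^-+\Pi^-g_j\|^2-\|g_j\|^2\big).\tag{3.11}$$

At the inner points let $g_j$ tend in $L_2$ to $2\operatorname{Re}(c_jq^-)$. The expression in brackets tends to $(4-2)|c_j|^2\|q^-\|^2=|c_j|^2/(3\pi)$, so the sum tends to $\Sigma_c/(3\pi)$.

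Finally we remove the cut-off from $p$ and $n$. By lemma 3 both (3.10) and (3.11) tend to $(\Sigma_e\ln2+\Sigma_c)/(3\pi)$. Since $\lambda^3=8\pi^3L^3$, the theorem follows. □

*Proof of theorem 4.* By (3.6)–(3.8), both filters satisfy

$$(K_*-\widetilde K_L)/U\simeq\sum_jc_jT_jq^- .$$

We have $\operatorname{Re}q^-=q/2$, and integration by parts shows that

$$q(\pi)=-\frac2{\pi^2}\int_1^\infty\frac{\sin\pi t}{t^3}\,dt>0 .$$

Fix an edge $\omega_j$ and a small interval around $\pi$ on which $q$ is positive. Let $I_L\subset E$ be the interval on which $s_j\lambda(\omega-\omega_j)$ runs over it. On $I_L$,

$$|\Gamma_{\widetilde K_L}|/\mu\ge1+\operatorname{Re}\big((K_*-\widetilde K_L)/U\big).$$

The length of $I_L$ is of order $L^{-1}$. So a term of norm $o(L^{-3/2})$ in $L_2(I_L)$ has mean value $o(L^{-1})$ there, and this applies to the summands with index other than $j$. Averaging over $I_L$ gives $\|\Gamma_{\widetilde K_L}\|_\infty\ge\mu+c/L$ for some $c>0$ and all large $L$. Since $\|\widetilde K_L\|^2=\|K_*\|^2+O(L^{-3/2})$, the assertion follows. □

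*Proof of lemma 1.* Write $p=p_L$ and $\tau=\Pi_L(V(\ell+p))$. Then $\|\tau\|_{\mathcal A}\to0$. We look for a real function $\psi\in\mathcal A\cap L_2$ such that

$$K=K_*+U\big(1-(1-p)e^{i\psi}\big)$$

belongs to $\mathcal K_L$. This means that

$$\tau+\Pi_L\big(V(1-p)(1-e^{i\psi})\big)=0.\tag{3.12}$$

We try $\psi=2\operatorname{Im}(\eta/V)$, where $\eta\in\mathcal A\cap L_2$ and $\Pi_L\eta=\eta$. With $Y=V/\bar V\in\mathcal A$ we have $iV\psi=\eta-Y\bar\eta$. Equation (3.12) becomes

$$\eta=\tau+\Pi_L(Y\bar\eta)+\Pi_L\big(iVp\psi+V(1-p)(1+i\psi-e^{i\psi})\big).\tag{3.13}$$

The inverse transform of $\bar\eta$ is supported in $[L,\infty)$. Hence $\Pi_L(Y\bar\eta)=\Pi_L((\Pi_{2L}Y)\bar\eta)$. In both $\mathcal A$ and $L_2$ this term has norm at most $\|\Pi_{2L}Y\|_{\mathcal A}=o(1)$ times the norm of $\eta$. This device is familiar from Baxter's inequality [11].

Next, $\|p\|_{\mathcal A}\to0$, and the power series of $1+i\psi-e^{i\psi}$ starts with the quadratic term. Therefore, on the ball $\|\eta\|_{\mathcal A}\le2\|\tau\|_{\mathcal A}$, the right side of (3.13) has Lipschitz constant $o(1)$ in each of the two norms. It equals $\tau$ at $\eta=0$. For large $L$ it thus maps the ball into itself, and the iterations converge in both norms to a solution with $\|\eta-\tau\|=o(\|\tau\|)$.

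For this solution $\|\psi\|_\infty\to0$. Since $|Y|=1$,

$$\|V\psi\|^2=2\|\eta\|^2-2\operatorname{Re}\langle\eta,\Pi_L(Y\bar\eta)\rangle=(2+o(1))\|\tau\|^2.\tag{3.14}$$

On $O$ we have $G-K=U(1-p)e^{i\psi}$. So $|\Gamma_K|=(1-p)\min(M,\mu)\le\mu$ there, by the condition on $p$. Outside $O$ the function $K$ tends to zero uniformly, so $|\Gamma_K|<\mu$ for large $L$. Thus $m\le\mu$ in (3.3). Using

$$|1-(1-p)e^{i\psi}|^2=p^2+(1-p)|1-e^{i\psi}|^2\le p^2+(1-p)\psi^2,$$

we obtain

$$J(K)-\Psi\le\|Vp\|^2+(1+o(1))\|V\psi\|^2+\mu^2\int S_*(2p-p^2)\,d\omega .$$

Now apply (3.14) and the inequality $\Psi_L\le J(K)$. □

*Proof of lemma 2.* Let $K=K_L$, $n=n_L$, $X=\phi(K-K_*)$ and $m=\|\Gamma_K\|_\infty$. By (3.3) and theorem 2, whose proof used only lemma 1, we have $\|X\|^2\le\Psi_L-\Psi=O(D_L)$. Hence

$$P_0(m^2-\mu^2)=\Psi_L-\Psi-\varepsilon^2(\|K\|^2-\|K_*\|^2)=O(D_L^{1/2}).$$

By (3.5), $\mu^2S_*\ge-n|V|^2$. On $O$ we have $\Gamma_K=ABU(1-X/V)$, so $|V\Gamma_K|^2=\mu^2\kappa|V-X|^2$. Since $m^2-|\Gamma_K|^2\ge0$, identity (3.3) gives

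$$\begin{aligned}\Psi_L-\Psi&\ge\|X\|^2+\int n\big(\kappa|V-X|^2-|V|^2m^2/\mu^2\big)\,d\omega\\&=\|X-V\kappa n\|^2-\|V\kappa n\|^2-\int(1-\kappa)n|V|^2\,d\omega\\&\qquad+\int\kappa n|X|^2\,d\omega-\Big(\frac{m^2}{\mu^2}-1\Big)\int n|V|^2\,d\omega .\end{aligned}$$

The last two terms are $o(D_L)$ by the assumptions on $n$. Finally $\Pi_LX=-\Pi_L(V\ell)$, because $\phi K\in\mathcal K_L$. Therefore $\|X-V\kappa n\|\ge\|\Pi_L(V(\ell+\kappa n))\|$. □

*Proof of lemma 3.* For $0\le r\le1$ consider

$$F_r(p)=\|p\|^2+2\int\theta_+p\,d\theta+r\|q+\Pi p\|^2$$

on the closed convex set of real $p\in L_2$ with $p\ge-\theta_-$. On this set $\theta_+p\ge0$. The functional is coercive, strictly convex and, by Fatou's lemma, lower semicontinuous. It has a unique minimizer $p=p_r$, and $\|p\|^2\le F_r(0)\le1/(3\pi)$. Put

$$f=\theta_++p,\qquad v=v_r=q+\Pi p,\qquad \nu=f+rv .$$

Admissible variations that are bounded and compactly supported show that, almost everywhere,

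$$f\ge\theta,\qquad\nu\ge0,\qquad\nu\,(f-\theta)=0.\tag{3.15}$$

Let $g=r(1+r)^{-1}(f-v)$. Then $\nu=(1+r)(f-g)$, and (3.15) says that

$$f=\max(\theta,g),\qquad\nu=(1+r)(\theta-g)_+ .\tag{3.16}$$

This has the form of the equation for optimal stopping of a discounted random walk, which can be solved by Wiener–Hopf factorization [12]. Here the kernel $\sin\theta/(\pi\theta)$ changes sign, so we check directly that the set $\{f=\theta\}$ is a half-line.

We have $f-v=(\theta_+-q)+(p-\Pi p)$. Both summands are smooth and have second derivatives in $L_2$. Their first derivatives satisfy

$$(\theta_+-q)'=\frac12+\frac1\pi\int_0^\theta\frac{\sin s}s\,ds\le\frac32,\qquad|(p-\Pi p)'|\le\frac{\|p\|}{\sqrt{3\pi}}\le\frac1{3\pi}.$$

Since $r/(1+r)\le1/2$, it follows that $g'\le0.9$. So $\theta-g$ is increasing and has exactly one zero $\theta_0$. With $c=1-g'(\theta_0)$, formulas (3.16) give

$$f''=c\,\delta_{\theta_0}+g''1_{\{\theta<\theta_0\}},\qquad\nu''=(1+r)\big(c\,\delta_{\theta_0}-g''1_{\{\theta>\theta_0\}}\big).$$

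On the other hand, $\widehat{f''}=1-t^2\hat p$ and $\widehat{\nu''}=\sigma\widehat{f''}$, where $\sigma(t)=1+r1_{\{|t|>1\}}$.

The real function $\sigma|\widehat{f''}|^2$ is therefore the Fourier transform of the convolution of $\nu''$ with the reflection of $f''$. This convolution is a multiple of $\delta_0$ plus a locally integrable function supported in $[0,\infty)$. A distribution with a real Fourier transform is Hermitian symmetric, so that function vanishes. Hence

$$\sigma(t)\,|1-t^2\hat p(t)|^2=C\quad\text{almost everywhere}$$

for some constant $C$. For $|t|<1$ this implies $|\hat p(t)|\ge|1-\sqrt C|\,t^{-2}$. Since $\hat p\in L_2$, we must have $C=1$. Consequently

$$\|v_r\|^2=\frac1{2\pi}\int_{|t|>1}\frac{|1-t^2\hat p|^2}{t^4}\,dt=\frac1{3\pi(1+r)}.\tag{3.17}$$

Put $e(r)=F_r(p_r)$. Using each of two minimizers as a trial function for the other problem, we get for $r<r'$

$$(r'-r)\|v_{r'}\|^2\le e(r')-e(r)\le(r'-r)\|v_r\|^2 .$$

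Since $e(0)=0$, relation (3.17) gives

$$F(p_1)=e(1)=\int_0^1\frac{dr}{3\pi(1+r)}=\frac{\ln2}{3\pi}.$$

Now take $r=1$ and put $n=\nu-\theta_+=p+v$. Then $n\in L_2$, $n\ge-\theta_+$ and $q+\Pi n=2v$. By (3.16) both $p$ and $n$ are locally Lipschitz. The last relation in (3.15) reads $\theta_-n=-\theta_+p-np$. Therefore

$$F^*(n)=2\|v\|^2-\|n-p\|^2+\|p\|^2+2\int\theta_+p\,d\theta=F(p).$$

This completes the proof of lemma 3 and of the theorems. □

## 4. Discussion

Under (i) and (ii), no finite delay gives the risk $\Psi$. Under (i)–(iii) the loss is nevertheless small, provided that the filter is designed for the delay. Truncation overshoots the permitted bias by an amount of order $1/L$ in a narrow range of frequencies, and the class $Q_T$ allows almost all the signal energy to be placed there. The filters constructed in lemma 1 never exceed the bias bound of $K_*$.

The two coefficients in theorem 3 reflect the freedom available for this correction. Inside the pass band the bias symbol already has its maximal modulus, and the correction is made through its phase alone. A corner there costs twice its Bayes price. Just outside the band there is room to change the modulus too, and at an edge this lowers the factor from $2$ to $2\ln2$. The latter number does not depend on the kernel, the ellipsoid, the estimated functional or the noise level.

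The limits are taken in a fixed order, first $T\to\infty$ and then $L\to\infty$, with $\varepsilon$ fixed. We have not proved uniformity as $\varepsilon\to0$. If $M'$ vanishes at an edge, theorem 2 still applies but theorem 3 does not. We do not know whether the lower constant 1 in theorem 2 can be approached as $L\to\infty$.
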